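# Smoothed Complexity of the Dantzig–Cottle Principal Pivoting Method

Claude

*Autonomous unpublished manuscript*

## 1. FORMULATION

In the *linear complementarity problem* one is given a real $p\times p$ matrix $M$ and a real $p$-vector $q$, and seeks vectors $w$ and $z$ such that¹

$$w=q+Mz,\qquad w\geqslant 0,\quad z\geqslant 0, \tag{1}$$

$$zw=0. \tag{2}$$

Cottle and Dantzig [6] showed how linear programs, quadratic programs, and bimatrix games lead to this problem. They also presented their *principal pivoting method*, which solves it whenever $M$ is a *P-matrix*, that is, has positive principal minors. We assume throughout that $M$ is a P-matrix, so that (1), (2) has exactly one solution for every $q$ [7, Theorem 3.3.7].

The method goes through at most $p$ major cycles, but the analysis in [6] shows only that each cycle is finite. We bound the expected number of pivots when $q$ contains random noise, in terms of $p$, the noise level, and a condition number of $M$. This section describes the method and the results. Sections 2 and 3 prove a polynomial bound for a class of rules which includes the least-index and most-negative rules. Section 4 determines what can happen under other rules.

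¹ Scalar products are written without transpose signs. For a vector, $\|\cdot\|$ is the maximum norm, and for a matrix it is the largest absolute row sum. The Euclidean and spectral norms are written $\|\cdot\|_2$. We put $y^+=\max(y,0)$, and $|E|$ is the Lebesgue measure of a set $E$ of real numbers.

*Principal pivot transforms*

Let $\alpha\subseteq\{1,\ldots,p\}$. In the system $v=Mu$, exchange the roles of $u_i$ and $v_i$ for all $i\in\alpha$. The result is a system $\bar v=M^\alpha\bar u$, and $M^\alpha=(m^\alpha_{ij})$ is a *principal pivot transform* of $M$. By a theorem of Tucker [23; 6, Theorem 8] it is again a P-matrix. We define the *condition number*

$$\kappa=\max_\alpha\|M^\alpha\|.$$

For $r\notin\alpha$ the entries $m^\alpha_{rr}$ and $m^{\alpha\cup\{r\}}_{rr}$ are positive and reciprocal. Hence $\kappa\geqslant1$ and

$$m^\alpha_{rr}\geqslant 1/\kappa. \tag{3}$$

In the *basis* $\alpha$, the basic variable of the $i$th pair is $y_i=z_i$ for $i\in\alpha$ and $y_i=w_i$ for $i\notin\alpha$. Suppose one nonbasic variable $z_r$ has the value $\tau$ and the others vanish. Then

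$$y_i=\begin{cases}\ \ \ \ -\sum_{l\in\alpha}m^\alpha_{il}q_l+m^\alpha_{ir}\tau, & i\in\alpha,\\[2pt] q_i-\sum_{l\in\alpha}m^\alpha_{il}q_l+m^\alpha_{ir}\tau, & i\notin\alpha.\end{cases} \tag{4}$$

The constant terms are a nonsingular linear image of $q$. Thus almost every $q$ is *nondegenerate*: in no basis does a basic variable vanish at $\tau=0$, and no two vanish at the same $\tau$.

*The method*

The method starts from $(w;z)=(q;0)$. Call an index *protected* from the first moment at which its basic variable is nonnegative, and let $S$ be the set of protected indices. While some index is unprotected, the following *major cycle* is performed.

(a) Choose an index $r\notin S$. The negative variable $w_r$ is *distinguished*.

(b) Increase $z_r$. Whenever a protected basic variable falls to zero, exchange it with its complement and continue to increase $z_r$.

(c) When $w_r$ reaches zero, exchange it with $z_r$. This ends the cycle.

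Other negative variables may rise through zero during step (b), and their indices are protected from then on. We call the value $\tau$ of $z_r$ the *time* within the cycle.

For nondegenerate $q$, the method is well defined, repeats no basis within a cycle, and ends with the solution of (1), (2) [6, Theorems 10–12]. The total number $N$ of pivots is therefore at most $p2^p$.

Step (a) requires a rule. A *list rule* first forms a nonempty list of unprotected indices, and then takes the one on the list with the most negative $w_r$, breaking ties by least index. The list may depend in any way on $M$, on the protected sets at the beginnings of the cycles so far, on the earlier distinguished indices, and on random choices independent of $q$. The least-index rule, the random rule, the most-negative rule, and partial pricing are all list rules. A rule which consults the current basis, such as steepest edge, in general is not.

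*The results*

Our basic assumption, in the manner of Beier and Vöcking [3], is

(H) *The components of $q$ are independent, and each has a density which is bounded by $\phi$ and vanishes outside $[-1,1]$.*

Necessarily $\phi\geqslant\frac12$. An adversary may, for example, confine each $q_i$ to an interval of length $1/\phi$ of his choice. The matrix is not perturbed. We prove the following under (H).

(i) For every P-matrix and every list rule,

$$\mathbf E\,N\leqslant p+100\,p^5\kappa^5\phi^3 .$$

(ii) For arbitrary rules, $\mathbf E\,N\leqslant 48\,p^2\kappa^3\phi\,2^{4\sqrt p}$.

(iii) The exponent $\sqrt p$ in (ii) has the right order. A rule which looks only at the current basis can take $2^{\Omega(\sqrt p)}$ pivots with probability one, although $M$ is positive definite, $\kappa\leqslant2$, and $\phi=32$.

Now let $q$ receive Gaussian noise, and let a positive semidefinite matrix receive a random positive definite perturbation, both of size $\sigma$. For normalized data and list rules, (i) then gives a bound polynomial in $p$ and $1/\sigma$ alone (Theorem 3).

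For general P-matrices the dependence on $\kappa$ cannot be dropped (Example 2). We do not treat the modification of the method for unperturbed semidefinite matrices [9]. Nor do we decide whether (1), (2) can be solved in polynomial time for all P-matrices. The best general guarantees, obtained by interior point methods, also depend on a condition measure [12, 16].

*Earlier work*

Murty [18] and Fathi [13] gave exponential examples for complementary pivoting, and Birge and Gana [4] did so for the Dantzig–Cottle method. Probabilistic analysis has concentrated on other methods. Smale [19] studied Lemke's algorithm on random linear programs. Adler and Megiddo [1] and Todd [22] obtained quadratic average bounds for its lexicographic form. Spielman and Teng [20] proved that the shadow vertex method has polynomial smoothed complexity; see [2, 8] for improvements. Closest to our setting are the bounds of Kelner and Spielman [15] and of Brunsch and Röglin [5], which depend on a condition measure, and the smoothed bound of Li and Singer [17] for the Lasso path. We know of no earlier polynomial bound for the Dantzig–Cottle method in a probabilistic model.

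In those analyses, the constraints which govern a parametric path are specified independently of the noise. In the Dantzig–Cottle method they are the constraints in $S$. This set is one of exponentially many, and the noise itself selects it, even in the middle of a cycle. Statement (iii) shows that such selection can cancel the noise.

Our main step is to prove that under a list rule it does not, because $S$ is stable under small changes of $q$. The idea that noisy thresholds make adaptive choices stable comes from differential privacy and adaptive data analysis [10; 11, §3.6]. There, fresh noise is added to each comparison. Here each index has a single random threshold, which is compared continuously with a moving quantity, and a different argument is needed.

## 2. STABILITY OF THE PROTECTED SET

Let $r\notin S$ and let $\tau$ be real. Since principal submatrices of $M$ are P-matrices, there is exactly one vector $z=Z(r,S,\tau)$ such that, with $w=q+Mz$,

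$$z_r=\tau,\qquad z_j=0\quad(j\notin S\cup\{r\}),\qquad z_i\geqslant0,\ \ w_i\geqslant0,\ \ z_iw_i=0\quad(i\in S).$$

It depends on $q$ only through the components $q_i$ with $i\in S$. For $j\notin S$, put

$$h_j(r,S,\tau)=(MZ(r,S,\tau))_j,$$

so that $w_j=q_j+h_j$.

LEMMA 1. (a) *The function $h_j$ is piecewise linear in $(\tau,q)$. It changes by at most $\kappa(|\tau-\tau'|+\|q-q'\|)$ between $(\tau,q)$ and $(\tau',q')$.*

(b) *The function $h_r$ increases with $\tau$ at a rate of at least $1/\kappa$. If $\|q\|\leqslant1$ and $q_r+h_r(r,S,\tau)<0$, then $\tau<\kappa$.*

(c) *If $i\in S$ and $Z_i(r,S,\tau)=0$, then $Z(r,S\setminus\{i\},\tau)=Z(r,S,\tau)$. If $j\notin S\cup\{r\}$ and $q_j+h_j(r,S,\tau)\geqslant0$, then $Z(r,S\cup\{j\},\tau)=Z(r,S,\tau)$.*

*Proof.* For each $\alpha\subseteq S$, the pairs $(\tau,q)$ for which (4) gives $y_i\geqslant0$ for all $i\in S$ form a closed convex polyhedron. These polyhedra cover the space, and on each of them $Z$ is given by (4). This proves (a), and with (3) it proves the first part of (b).

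At the unique zero $\tau_0$ of $q_r+h_r$, we have the basic solution of a basis $\beta$ containing $r$. Hence $\tau_0=-\sum_{l\in\beta}m^\beta_{rl}q_l\leqslant\kappa$, which completes (b). Part (c) follows from uniqueness. ∎

*The run of a vector*

The method can now be described without mention of bases. Initially $S=\{i: q_i\geqslant0\}$. In a cycle with distinguished index $r$, the time $\tau$ increases from zero and $z=Z(r,S,\tau)$. Every index $j\notin S$ is added to $S$ as soon as $w_j=0$. The cycle ends when $r$ is added.

We call this process the *run* of $q$. It is defined for every $q$, and for nondegenerate $q$ it is the trajectory of the method. By Lemma 1, each unprotected $w_j$ varies continuously along a run, at a rate of at most $\kappa$.

The *state* $\Sigma_k(\tau;q)$ is the pair $(r,S)$ at time $\tau$ of cycle $k$, after any additions made at that time. The state is *void* if cycle $k$ has ended by then or does not exist.

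Throughout this section and the next, the rule is a list rule. We condition on its random choices, so that it is deterministic. Every run is then described by finitely many linear equations and inequalities. In particular, the set of $(\tau,q)$ on which $\Sigma_k$ takes a given value is a finite union of sets defined by such conditions.

The next lemma says that a component of $q$ has no influence until its index is protected or distinguished.

LEMMA 2. *Fix a cycle number $k$ and a set $J$ of indices. There is a family of continuous reference paths $z^*(\tau)$, $\tau\geqslant0$, depending only on the $q_i$ with $i\notin J$, with the following properties.*

(a) *There is at most one path for each choice of the distinguished index $r$ in $J$, and at most one further path, for which $r\notin J$.*

(b) *Suppose that $\Sigma_k(a;q)=(r,S)$ and $S\cap J=\varnothing$. Then cycle $k$ of the run coincides on $[0,a]$ with the reference path belonging to $r$. After time $a$, that path equals $Z(r,S,\tau)$ for as long as $q_l+h_l(r,S,\tau)$ remains negative for all $l\notin S\cup J\cup\{r\}$.*

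*Proof.* Perform the first $k-1$ cycles with two changes. Never place an index of $J$ in $S$, initially or later. Strike the indices of $J$ from each list before choosing from it. If this modified run cannot reach cycle $k$, take the family to be empty.

In cycle $k$, let $r$ be either an index of $J$ or the choice made from the shortened list, if that list is nonempty. Let $\tau$ increase without bound, adding indices outside $J\cup\{r\}$ as their variables reach zero. This defines the reference paths, and it makes no use of the $q_j$ with $j\in J$.

Under the hypothesis of (b), no index of $J$ has been protected in the actual run, and so none was distinguished before cycle $k$. By induction, the two runs form the same lists and make the same choices in the first $k-1$ cycles. In cycle $k$, the actual choice either lies in $J$ or is the choice from the shortened list. Both assertions of (b) now follow from the construction. ∎

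*Windows*

Nearby vectors need not protect an index $j$ at nearby times. The variable $w_j$ may just touch zero in one run and just miss it in the other, and the two runs then follow different paths. There may be one such occasion for every pivot, so we cannot afford to exclude them all.

We shall instead allow the runs to separate, and show that they almost always come together again before any other index is affected.

THEOREM 1. *Assume* (H) *and a list rule. Fix a cycle number $k^*$, a time $\tau^*\geqslant0$, and $\varepsilon>0$. Outside an event of probability at most $48\,p^3\kappa^3\phi^2\varepsilon$,*

$$\Sigma_{k^*}(\tau^*;q')=\Sigma_{k^*}(\tau^*;q)\qquad\text{for all } q' \text{ with } \|q'-q\|\leqslant\varepsilon .$$

*Proof.* Put $\delta=2\kappa\varepsilon$. By Lemma 1(a), for the same $r$, $S$, and $\tau$, the values of an unprotected $w_j$ for $q$ and for $q'$ differ by at most $\delta$.

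Call a moment in the run of $q$ *clear* if $w_j<-\delta$ for every unprotected $j$, including the distinguished index. Start from a clear moment of cycle $k$, with state $(r,S)$, and make the following definitions.

- Let $a$ be the first later time at which $w_j=-\delta$ for some $j\notin S$, and fix such a $j$. It may be $r$.
- Let $b$ be the first time after $a$ at which $q_j+h_j(r,S,\tau)=\delta$. If there is none, let $b=\infty$.
- Let $\mu\geqslant0$ be the minimum, at time $a$, of $-\delta-w_l$ over $l\notin S\cup\{j\}$. If there is no such $l$, let $\mu=\infty$.

We call $[a,b]$ the *window* of $j$. If $j=r$, then Lemma 1(b) gives

$$b-a\leqslant2\kappa\delta. \tag{5}$$

We follow the run of $q$ from one window to the next, and stop at the first of the following *exceptions*.

(E1) At the start, $|q_j|\leqslant\delta$ for some $j$.

(E2) At the beginning of a cycle, two unprotected variables differ by at most $2\delta$.

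(E3) A window has $\mu\leqslant\kappa(b-a)$.

(E4) A window of cycle $k^*$ has $\mu>\kappa(b-a)$ and contains $\tau^*$.

*Suppose first that no exception occurs.* By the absence of (E1), the runs of $q$ and $q'$ start with the same protected set, at a clear moment. Whenever they begin a cycle with the same history, they form the same list, and by the absence of (E2) they choose the same $r$.

Assume that the runs have the same state $(r,S)$ at a clear moment. Neither adds an index before time $a$. On $[a,b]$, each $w_l$ with $l\notin S\cup\{j\}$ rises by at most $\kappa(b-a)<\mu$. It therefore stays below $-\delta$ in the run of $q$, and below zero in the run of $q'$. Thus $j$ is the only index that either run can add in the window.

Both runs do add $j$ by time $b$, since otherwise $w_j$ would be nonnegative at that time. If $j\neq r$, both have the state $(r,S\cup\{j\})$ at time $b$, and this moment is clear. If $j=r$, both end the cycle with the protected set $S\cup\{r\}$, and the next cycle, if any, begins at a clear moment.

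By induction, the states of the two runs can differ only inside windows. By the absence of (E4), they agree at time $\tau^*$ of cycle $k^*$.

*We now bound the probability of each kind of first exception.* The probability of (E1) is at most $2p\phi\delta$.

For (E2), fix the cycle and the two indices $j,l$, and apply Lemma 2 with $J=\{j,l\}$. All the reference paths start at the same point, so $w_j-w_l$ is $q_j-q_l$ plus a function of the remaining components. The probability is at most $4\phi\delta$. The sum over cycles and pairs is at most $2p^3\phi\delta$.

For (E3), fix the cycle $k$, the index $j$, and an index $l$ attaining the minimum $\mu$. Apply Lemma 2 with $J=\{j,l\}$, and condition on the components outside $J$. For a reference path $z^*$, write

$$H_j(\tau)=(Mz^*(\tau))_j,\qquad H_l(\tau)=(Mz^*(\tau))_l,\qquad \bar H(\tau)=\max_{0\leqslant t\leqslant\tau}H_j(t).$$

Since there was no earlier exception, $w_j<-\delta$ at all times before $a$ in this cycle. On the appropriate reference path, $a$ is therefore the first time at which $q_j+H_j=-\delta$. So $a$ is a function $a(q_j)$ of $q_j$ alone, and

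$$\mu=-\delta-q_l-H_l(a(q_j)). \tag{6}$$

If $j=r$, then (E3) and (5) give $0\leqslant\mu\leqslant2\kappa^2\delta$. By (6), this has probability at most $2\kappa^2\phi\delta$.

If $j\neq r$, there are at most two reference paths to consider. Look at the interval $I=[a,a+\mu/\kappa)$. Along $Z(r,S,\cdot)$, all unprotected variables other than $w_j$ remain negative on $I$. This has two consequences. The reference path equals $Z(r,S,\cdot)$ on $I$, by Lemma 2(b). Also $I\subseteq[0,\kappa]$, by Lemma 1(b).

Now (E3) says that $I\subseteq[a,b)$. Hence $|q_j+\bar H(\tau)|\leqslant\delta$ throughout $I$. If we define

$$T(s)=\big|\{\tau\in[0,\kappa]: |s+\bar H(\tau)|\leqslant\delta\}\big|,$$

it follows that $0\leqslant\mu\leqslant\kappa T(q_j)$. By (6), this confines $q_l$ to an interval of length $\kappa T(q_j)$ determined by $q_j$. However much $H_j$ oscillates, Fubini's theorem gives

$$\int_{-\infty}^{\infty}T(s)\,ds=2\kappa\delta. \tag{7}$$

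The probability for each reference path is therefore at most $\phi^2\kappa\int T=2\kappa^2\phi^2\delta$. Adding the cases and using $\phi\leqslant2\phi^2$, we obtain $8\kappa^2\phi^2\delta$ for each triple $(k,j,l)$. The sum is at most $8p^3\kappa^2\phi^2\delta$.

For (E4), fix $j$ and apply Lemma 2 with $J=\{j\}$. Since $\mu>\kappa(b-a)$, the reference path equals $Z(r,S,\cdot)$ on all of $[a,b]$. Thus $a\leqslant\tau^*\leqslant b$ implies $|q_j+\bar H(\tau^*)|\leqslant\delta$. There are at most two reference paths for each $j$, so the probability is at most $4p\phi\delta$.

The four bounds add up to at most $24\,p^3\kappa^2\phi^2\delta=48\,p^3\kappa^3\phi^2\varepsilon$. ∎

## 3. THE EXPECTED NUMBER OF PIVOTS

If the protected set were fixed in advance, the pivots on an index $i$ would be the crossings of the random level $q_i$ by a single Lipschitz function. Counting such crossings is standard; compare Hanin and Rolnick [14]. In our case there is one function for each state. Theorem 1 shows that few of them matter at any one time.

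THEOREM 2. *Let $M$ be a P-matrix of order $p$ with condition number $\kappa$, and let $q$ satisfy* (H). *Under every list rule,*

$$\mathbf E\,N\leqslant p+100\,p^5\kappa^5\phi^3.$$

*Proof.* At most $p$ pivots end a cycle. To count the others, fix a cycle number $k$, an index $i$, and all components of $q$ except $q_i=s$. Let $n(s)$ be the number of pivots on $i$ in step (b) of cycle $k$. Let $D(\tau)$ be the number of different values of $\Sigma_k(\tau;q)$ as $s$ ranges over $[-1,1]$.

For a state $\omega=(r,S)$ with $i\in S$, put

$$g_\omega(\tau)=-h_i(r,S\setminus\{i\},\tau).$$

This function does not involve $s$. It is piecewise linear, with slopes at most $\kappa$ in absolute value.

At a pivot on $i$ in the state $\omega$, we have $z_i=w_i=0$. By Lemma 1, this means that $s=g_\omega(\tau)$ and $\tau<\kappa$. Let $E_\omega$ be the set of $\tau\in[0,\kappa]$ such that $g_\omega(\tau)\in[-1,1]$ and such that the state at time $\tau$ of cycle $k$ is $\omega$ when $s=g_\omega(\tau)$. For nondegenerate $q$,

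$$n(s)\leqslant\sum_\omega\#\{\tau\in E_\omega: g_\omega(\tau)=s\}.$$

Integrate over $s$, changing variables on each linear piece of each $g_\omega$. A given $\tau$ belongs to at most $D(\tau)$ of the sets $E_\omega$. Hence, for almost all values of the fixed components,

$$\int_{-1}^1n(s)\,ds\leqslant\kappa\sum_\omega|E_\omega|\leqslant\kappa\int_0^\kappa D(\tau)\,d\tau. \tag{8}$$

Now fix $\tau$. As a function of $s\in[-1,1]$, the state is locally constant except at finitely many points. Suppose that $\nu_0$ of these are interior points and $\nu_1$ are end points. Then $D(\tau)\leqslant1+2\nu_0+\nu_1$.

Let $U_\varepsilon$ be the set of $s\in[-1,1]$ for which the state is not constant on $[s-\varepsilon,s+\varepsilon]$. For small $\varepsilon$ we have $|U_\varepsilon|\geqslant(2\nu_0+\nu_1)\varepsilon$, so

$$D(\tau)\leqslant1+\liminf_{\varepsilon\to0}|U_\varepsilon|/\varepsilon.$$

Apply Theorem 1 with the density of $q_i$ replaced by the uniform density on $[-1,1]$. Assumption (H) still holds, and we obtain $\mathbf E\,|U_\varepsilon|\leqslant96\,p^3\kappa^3\phi^2\varepsilon$. By Fatou's lemma,

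$$\mathbf E\,D(\tau)\leqslant1+96\,p^3\kappa^3\phi^2\leqslant100\,p^3\kappa^3\phi^2.$$

The actual density of $q_i$ is at most $\phi$. Thus (8) gives $\mathbf E\,n(q_i)\leqslant100\,p^3\kappa^5\phi^3$. Summing over the at most $p^2$ pairs $(k,i)$ completes the proof. ∎

*Positive definite matrices and Gaussian noise*

Wolfe's proof that principal pivoting preserves definiteness [6, Theorem 9] also yields an estimate of $\kappa$.

LEMMA 3. *If $uMu\geqslant\lambda\|u\|_2^2$ for all $u$, where $\lambda>0$, and $\|M\|_2\leqslant\Lambda$, then $\kappa\leqslant\sqrt p\,(1+\Lambda^2)/\lambda$.*

*Proof.* Let $v=Mu$, and let $\bar v=M^\alpha\bar u$ be the exchanged system. The exchange preserves both $uv$ and $\|u\|_2^2+\|v\|_2^2$. Therefore

$$\|\bar v\|_2^2\leqslant(1+\Lambda^2)\|u\|_2^2\leqslant\frac{1+\Lambda^2}{\lambda}\,\bar u\bar v\leqslant\frac{1+\Lambda^2}{\lambda}\,\|\bar u\|_2\|\bar v\|_2 .$$

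So $\|M^\alpha\|_2\leqslant(1+\Lambda^2)/\lambda$, and $\|M^\alpha\|\leqslant\sqrt p\,\|M^\alpha\|_2$. ∎

THEOREM 3. *Let $q=\bar q+\sigma g$, where $\|\bar q\|\leqslant1$, $0<\sigma\leqslant1$, and $g$ is a standard Gaussian vector. Let the rule be a list rule.*

(a) *For every P-matrix, $\mathbf E\,N=O(p^{13/2}\kappa^5\sigma^{-3})$.*

(b) *Let $\bar M$ be positive semidefinite, not necessarily symmetric, with $\|\bar M\|_2\leqslant1$. Let $G$ be a standard Gaussian $p\times n$ matrix independent of $g$, where $n=2p+20$. For*

$$M=\bar M+\sigma W,\qquad W=GG^T/n,$$

*the expectation of $N$ is bounded by a fixed polynomial in $p$ and $1/\sigma$.*

*Proof.* The event $\|g\|>3\sqrt p$ has probability at most $2pe^{-9p/2}$. Since $N\leqslant p2^p$, it contributes at most $1$ to the expectation. Conditional on its complement, the components of $q$ are still independent, and $q/(4\sqrt p)$ satisfies (H) with $\phi=2\sqrt p/\sigma$. Scaling $q$ does not change the pivots. This proves (a).

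For (b), apply Lemma 3 with $\Lambda=1+\operatorname{tr}W$ and $1/\lambda=\sigma^{-1}\operatorname{tr}W^{-1}$. The variables $nW_{ii}$ and $n/(W^{-1})_{ii}$ are chi-squared, with $n$ and $p+21$ degrees of freedom respectively. Hence $\mathbf E(\operatorname{tr}W)^{20}=O(p^{20})$ and $\mathbf E(\operatorname{tr}W^{-1})^{10}=O(p^{10})$. By the Cauchy–Schwarz inequality, $\mathbf E\,\kappa^5$ is bounded by a polynomial in $p$ and $1/\sigma$. Now apply (a) conditionally on $G$. ∎

In (b), the matrix $\bar M$ may come from any linear or convex quadratic program, as in [6, §1]. The problem solved is the perturbed one.

*Arbitrary right-hand sides*

The noise can also be supplied by the user and removed afterwards, by fixing one variable at a time in the manner of Tardos [21].

COROLLARY. *Suppose that a bound $\kappa$ on the condition number of the P-matrix $M$ is known. Then, in real arithmetic, (1), (2) can be solved exactly for any $q$ by at most $p$ applications of the method to randomly perturbed subproblems. The expected total number of pivots is $O(p^6\kappa^{11})$.*

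*Proof.* Let $x(q)=z-w$, where $(w;z)$ is the solution for $q$. By (4) with $\tau=0$, the map $x$ has Lipschitz constant at most $2\kappa$. By (1), $\|q\|\leqslant2\kappa\|x(q)\|$.

If $q=0$, the solution is zero. Otherwise scale $q$ so that $\|q\|=\frac12$; then $\|x(q)\|\geqslant1/(4\kappa)$. Form $q'$ by adding to each component an independent uniform error of absolute value at most $1/(32\kappa^2)$. Solve the problem for $q'$ with the least-index rule. By Theorem 2, this takes $O(p^5\kappa^{11})$ expected pivots.

Since $\|x(q')-x(q)\|\leqslant1/(16\kappa)$, a component $x_i(q')$ of largest absolute value has the same sign as $x_i(q)$. If it is negative, then $z_i=0$, and we delete the $i$th pair from the original problem. If it is positive, then $w_i=0$, and we pivot on $m_{ii}$ before deleting the pair. The new matrix is a principal submatrix of a principal pivot transform of $M$, so its condition number is at most $\kappa$. Repeat with the smaller problem. ∎

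## 4. RULES WHICH CONSULT THE BASIS

A list rule does not see which member of a protected pair is basic. This one bit is enough to destroy the polynomial bound, because a rule can use it repeatedly to measure the noise and cancel it.

The construction below combines this measurement with a repeated folding of an interval. Folding is the familiar source of exponentially long paths, as in [18].

THEOREM 4. *For every $m\geqslant1$ there is a positive definite matrix of order $p=18m^2+m+2$ with $\kappa\leqslant2$, a distribution of $q$ satisfying* (H) *with $\phi=32$, and a rule depending only on the current basis, such that $N\geqslant2^{m-1}$ with probability one.*

*Proof.* The indices are of three kinds:

- *gates* $l=1,\ldots,m$;
- *tuners* $(l,t,+)$ and $(l,t,-)$, for $1\leqslant l\leqslant m$ and $0\leqslant t<9m$;
- two further indices $o$ and $d$.

For every index $i$ which is not a gate, let $w_i=q_i+z_i$, with $q_i$ uniform on $[-1,-\frac12]$. Such an index remains unprotected until it is distinguished. After that cycle, $z_i$ keeps the value $-q_i\in[\frac12,1]$.

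Put $c=\frac1{16}$ and $e_t=\frac1{16}(\frac23)^t$. For a gate, let $q_l$ be uniform on $[0,\frac1{32}]$, and let $w_l=z_l-x_l$, where

$$x_l=-q_l+c^lz_d-2^{-l-1}c^lz_o-2\sum_{j<l}c^{l-j}z_j+\sum_{t}e_{t+1}\,(z_{l,t,+}-z_{l,t,-}). \tag{9}$$

The first sum runs over gates. The gates are protected from the start, so $z_l=x_l^+$ at all times. The basis shows the sign of $x_l$.

We have $M=I-B$, where the absolute row sums of $B$ are at most $\frac1{16}+\frac1{64}+\frac2{15}+\frac14<\frac12$, and the absolute column sums are at most $\frac2{15}$. Hence $\|B\|_2<\frac12$, and $M$ is positive definite.

To bound $\kappa$, let $v=Mu$, and suppose that $|v_i|\leqslant1$ for $i\in\alpha$ and $|u_i|\leqslant1$ for $i\notin\alpha$. Then $\|u\|\leqslant1+\frac12\|u\|$, so $\|u\|\leqslant2$. It follows that $|v_i|\leqslant2$ for $i\notin\alpha$. Thus $\kappa\leqslant2$.

The rule treats the gates in the order $l=1,\ldots,m$. For $t=0,\ldots,9m-1$, it distinguishes $(l,t,-)$ if $z_l$ is basic, and $(l,t,+)$ otherwise. After all the gates it distinguishes $o$, then $d$, and then the unused tuners in a fixed order. The stage reached can be read from the basis, so the rule depends on the basis only.

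Put $e=e_{9m}$. We claim that $|x_l|\leqslant e$ once gate $l$ has been treated. The tuners of a gate do not affect earlier gates. By induction on $l$, the treatment of gate $l$ therefore begins with $|x_l|\leqslant\frac1{32}+\frac2{15}e\leqslant e_0$.

Step $t$ moves $x_l$ toward zero, and possibly past it, by an amount between $\frac12e_{t+1}$ and $e_{t+1}$. If $|x_l|\leqslant e_t$ before this step, then after it

$$|x_l|\leqslant\max(e_{t+1},\,e_t-\tfrac12e_{t+1})=e_{t+1}.$$

This proves the claim.

Let $\eta_l$ be the sum of the first and last terms of (9) after all the gates have been treated. At that moment $z_o=z_d=0$, so the claim gives $|\eta_l|\leqslant\frac{17}{15}e$.

Now consider the cycle of $d$. Here $z_o\in[\frac12,1]$ is fixed, and $\tau=z_d$ passes through $[0,z_o/2]$. Put $A_l=2^{-l-1}c^lz_o$, and define

$$\bar x_l=c^l\tau-A_l-2\sum_{j<l}c^{l-j}\bar x_j^{\,+}.$$

Since $cA_l=2A_{l+1}$, we have

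$$\bar x_{l+1}=A_{l+1}-c\,|\bar x_l|.$$

On $[0,z_o/2]$, the function $\bar x_1$ passes from $-A_1$ to $A_1$. Each passage of $\bar x_l$ between $\pm A_l$ produces two passages of $\bar x_{l+1}$ between $\pm A_{l+1}$. Hence $\bar x_m$ makes $2^{m-1}$ passages.

Comparison with (9) gives

$$\max_l|x_l-\bar x_l|\leqslant\tfrac{17}{15}e+\tfrac2{15}\max_l|x_l-\bar x_l|,$$

so this maximum is less than $2e$. Since $(\frac23)^9<2^{-5}$, we have $2e<2^{-5m-3}<A_m$. Therefore $x_m$ changes sign at least $2^{m-1}$ times, and each change is a pivot. ∎

No rule can do essentially more damage than this.

THEOREM 5. *Let $M$ be a P-matrix, and assume* (H). *Let $N^*$ be the largest number of pivots over all sequences of choices in step* (a). *Then*

$$\mathbf E\,N^*\leqslant48\,p^2\kappa^3\phi\,2^{4\sqrt p}.$$

*Proof.* Put $n=\lceil\sqrt{3p}\,\rceil$ and $\eta=2^{-n}/(4\kappa\phi)$. Cover $[0,\kappa]$ by consecutive intervals of length $\eta/\kappa$, starting at zero. Their number is at most $\kappa^2/\eta+1\leqslant6\kappa^3\phi\,2^n$.

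Call $q$ *crowded* if there are a basis $\alpha$, an index $r\notin\alpha$, a left end point $\tau$ of one of these intervals, and a set $I$ of $n+1$ indices, such that (4) gives $|y_i|\leqslant\eta$ for all $i\in I$.

Fix $\alpha$, $r$, $\tau$, and $I$, and put $\beta=I\cap\alpha$. By (4), the map from $(q_i)_{i\in I}$ to $(y_i)_{i\in I}$ has determinant $\pm\det(M^\alpha)_{\beta\beta}$. The inverse of this submatrix is $(M^{\alpha\setminus\beta})_{\beta\beta}$, whose determinant is at most $\kappa^{n+1}$ in absolute value. The probability of the event in question is therefore at most $(2\eta\kappa\phi)^{n+1}\leqslant2^{-n(n+1)}$. Summing over all choices,

$$\Pr(q\text{ is crowded})\leqslant p\,4^p\cdot6\kappa^3\phi\,2^n\cdot2^{-n(n+1)}\leqslant6p\kappa^3\phi\,2^{-p}.$$

Since $N^*\leqslant p2^p$, crowded vectors contribute at most $6p^2\kappa^3\phi$ to the expectation.

Suppose that $q$ is nondegenerate and not crowded. In any cycle, the value of the basic variable of each pair other than the distinguished one is continuous in time, and changes at a rate of at most $\kappa$. In one of our intervals, an index can therefore be pivoted on only if its basic variable had absolute value at most $\eta$ at the left end point. There are at most $n$ such indices.

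No basis is repeated within a cycle, so the interval contains at most $2^n$ pivots, including the one which may end the cycle. Thus $N^*\leqslant6p\kappa^3\phi\,4^n$. Finally, $4^n\leqslant4\cdot2^{4\sqrt p}$. ∎

Two examples show that neither $\phi$ nor $\kappa$ can be omitted from Theorem 2.

*Example 1.* Delete the tuners from the problem of Theorem 4, and take each $q_l$ uniform on $[0,e]$. Now $p=m+2$, $\kappa\leqslant2$, and $\phi=2^{O(p)}$. Under the least-index rule with $o$ before $d$, the last part of that proof gives at least $2^{p-3}$ pivots. So good conditioning alone does not make the method polynomial, and the dependence on $\phi$ cannot be reduced to a power of $\log\phi$.

*Example 2.* Take indices $(l,+)$ and $(l,-)$ for $l=1,\ldots,m$, and a last index $d$. Let $w_d=q_d+z_d$, with $q_d$ uniform on $[-1,-\frac12]$. Let

$$w_{l,\pm}=\xi_{l,\pm}+z_{l,\pm}\mp x_l,\qquad x_1=\tfrac12-2z_d,\qquad x_{l+1}=\tfrac12-4(z_{l,+}+z_{l,-}),$$

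where the $\xi_{l,\pm}$ are uniform on $[-\frac1{32},\frac1{32}]$ and all random variables are independent. After reordering, $M$ is triangular with unit diagonal, and so it is a P-matrix. Its entries are at most $4$ in absolute value, and (H) holds with $\phi=16$.

When the least-index rule distinguishes $d$, all other indices are protected, and $z_{l,\pm}=(\pm x_l-\xi_{l,\pm})^+$. Then $x_l=0$ implies $x_{l+1}\geqslant\frac14$, while $|x_l|\geqslant\frac14$ implies $x_{l+1}\leqslant-\frac14$. As $x_1$ crosses $[-\frac14,\frac14]$ once, $x_m$ crosses it at least $2^{m-1}$ times. Each crossing requires a pivot on $(m,+)$.
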